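\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal Metastability Exponents]{Optimal Metastability Exponents for First-Order Metropolis--Hastings Chains on Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a mixture of $k\ge2$ Gaussians with identity covariance on $\R^d$, $d\ge 2$, and let $2\Delta\ge2$ be the length of the longest edge in a minimum spanning tree of their centers. We ask how large a spectral gap can be guaranteed, over all rigid motions of this target, by a reversible Metropolis--Hastings chain whose proposal uses only the current point and the log-density and its gradient at that point. For fixed $k$ and fixed weights, we find the answer up to factors polynomial in $d$ and $\Delta$. It is $e^{-\Delta^2/2}$ when $\Delta^2\le d$, and $(d/(e\Delta^2))^{d/2}$ when $\Delta^2\ge d$. The upper bound allows arbitrary step lengths and acceptance rules. It is attained, with no gradients and no tuning, by a random walk with a uniform direction and a Cauchy step length. This determines how far the metastability exponent studied by Mangoubi, Pillai and Smith can be improved within this class of algorithms. Both bounds follow from more general ones, for mixtures of translates of a density that is a decreasing log-convex function of the squared radius.
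\end{abstract}

\maketitle

\section{Introduction}

A Markov chain that targets a mixture of well-separated components usually needs an exponentially long time to move between them. Mangoubi, Pillai and Smith \cite{MPSa} give conditions under which the spectral gap has the same exponential rate as the conductance of the modes, and they propose this rate as a way to compare algorithms. In a companion paper \cite{MPSb} they argue heuristically that gradients should not improve the rate, because the gradient within one mode says almost nothing about the other modes. In this paper we optimize the rate over a large class of algorithms, and prove a precise form of their heuristic.

Call a reversible chain \textit{first-order} if it moves only to points proposed from a distribution that depends on the current state $x$, on $\log f(x)$ and on $\nabla\log f(x)$, where $f$ is the target density. Examples include random walk Metropolis with any increments and the Metropolis-adjusted Langevin algorithm with any step size. We allow the proposal to be designed for the shape of $f$, but not for its position or orientation. Let $\rho^*(f)$ be the largest spectral gap that can be guaranteed in this way (see Definition \ref{DefRule}). Suppose $f$ is a mixture of $k\ge2$ Gaussians with identity covariance on $\R^d$, $d\ge2$, with smallest weight $w$, and that the longest edge in a minimum spanning tree of the centers has length $2\Delta\ge2$. Our main result, Theorem \ref{ThmGauss}, gives
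\begin{equation}\label{EqMain}
\frac{c\,w^3}{d^4\Delta}\,e^{-I}\ \le\ \rho^*(f)\ \le\ \frac{32\,(2d+2\Delta^2)^{k+1}}{w^3}\,e^{-I},
\end{equation}
where $c>0$ is universal and
\begin{equation}\label{EqI}
I=I(d,\Delta)=\min_{0<\tau\le1}\Big\{\frac{\tau\Delta^2}{2}+\frac d2\log\frac1\tau\Big\}
=\begin{cases}\dfrac{\Delta^2}{2},&\Delta^2\le d,\\[2mm]
\dfrac d2\Big(1+\log\dfrac{\Delta^2}{d}\Big),&\Delta^2\ge d.\end{cases}
\end{equation}
The lower bound is achieved by a single random walk that ignores the gradient and does not depend on the mixture.

Two parts of the literature are close to our work. The first consists of \textit{upper bounds on the gap}. On multimodal targets these are known for chains that make short moves (see \textit{e.g.} \cite{GK07} and the survey \cite{LMS25}) and for ideal Hamiltonian Monte Carlo \cite{MPSb}. On unimodal targets, see \cite{LST21,BMNW22,ALPW24} for bounds on specific algorithms. The second consists of \textit{decomposition bounds} \cite{MR02,GLR18,Qin26}. Guan and Krone \cite{GK07} used a decomposition to show that heavy-tailed proposals give a gap that is polynomial in the separation when the dimension is fixed; the benefit of long steps is also noted in \cite{MPSb}. Recently, Qin \cite{Qin26} treated Gaussian steps of size $d^{-1/2}$ on general location mixtures, with a relaxation time bound that has exponential factor $e^{\Delta^2}$ in our setting. We take the heavy tails and the decomposition argument from these papers. The new contributions are an upper bound on the gap that holds for all first-order proposals of all lengths, and an estimate of the flow between modes that matches it in exponent. We are not aware of an earlier determination of the exponent \eqref{EqI} or of its transition at $\Delta^2=d$.

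The heuristic behind \eqref{EqI} is easiest to see for the $d$-dimensional version of the main example of \cite{MPSa},
\begin{equation}\label{EqProto}
\pi_\sigma=\tfrac12\mathcal N(-e_1,\sigma^2\Id)+\tfrac12\mathcal N(e_1,\sigma^2\Id).
\end{equation}
Measure lengths in units of $\sigma$, so that $\Delta=\sigma^{-1}$, and ignore polynomial factors.
\begin{enumerate}
\item By reversibility, it is enough to count crossings that increase the density. Such a move from distance $r$ of one center must land within distance $r$ of the other.
\item The chain is at distance $r\ge\sqrt d$ from its center with probability $(r^2/d)^{d/2}e^{-(r^2-d)/2}$.
\item The gradient does not point out the other center, so a proposal hits the required ball with probability at most about $(r/2\Delta)^d$.
\end{enumerate}
The product of the two probabilities is largest at $r^2=2d$, where it equals $(d/(e\Delta^2))^{d/2}$. When $\Delta^2<d$, the moves counted at this radius typically fail to cross the hyperplane between the modes, and one can do no better than to climb over the barrier. Theorem \ref{ThmProto} makes this precise: if $\sigma\to0$ and $\sigma^2d\to a\in[0,\infty)$, then
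\begin{equation}\label{EqExponent}
-\sigma^2\log\rho^*(\pi_\sigma)\ \longrightarrow\ c^*(a)=\begin{cases}\frac a2\big(1+\log\frac1a\big),&0\le a\le1,\\ \frac12,&a\ge1,\end{cases}
\end{equation}
with $c^*(0)=0$. The value $\frac12$ is the exponent stated in \cite{MPSa} for a one-dimensional random walk. That statement needs a correction (Remark \ref{RemCorrection}), but \eqref{EqExponent} shows that $\frac12$ is the optimal first-order exponent exactly when $a\ge1$.

Our upper bound is not a bound on all sampling algorithms. It does not cover non-reversible chains, or proposals that use gradients at several points, such as multi-step Hamiltonian Monte Carlo. Simulated tempering samples the same mixtures in polynomial time \cite{GLR18,Zhou25}, so \eqref{EqMain} separates tempering from the entire first-order class.

\subsection{Guide to Paper}
Section \ref{SecPrelim} fixes notation and defines the algorithms. Section \ref{SecGeneric} proves upper and lower bounds for general spherical modes. Section \ref{SecGauss} specializes them to Gaussians, and shows that Gaussian steps cannot be tuned to reach the optimum when $\Delta^2/d$ is large. Some elementary estimates are left to Appendix \ref{SecApp}.

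\section{Preliminaries}\label{SecPrelim}

\subsection{Basic Notation}
We work on $\R^d$ with $d\ge2$, except in Remark \ref{RemCorrection}. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\omega_n$ for the volume of the unit ball of $\R^n$. The letter $c$ denotes a positive universal constant that may change from line to line. We identify a density with the measure it defines. A \textit{rigid motion} is a map $gx=Rx+b$ with $R\in O(d)$ and $b\in\R^d$, and we set $f^g=f\circ g^{-1}$.

\subsection{Conductance and the spectral gap}
Let $P$ be reversible with respect to $\pi$. As in \cite{MPSa}, its \textit{spectral gap} $\rho(P)$ is one minus the norm of $P$ on the mean-zero functions in $L_2(\pi)$. The \textit{conductance} of a set $S$ and the \textit{Dirichlet form} are
\[
\Phi(P,S)=\frac{1}{\pi(S)}\int_S P(x,S^c)\,\pi(dx),\qquad
\cE(\psi)=\frac12\iint(\psi(x)-\psi(y))^2\,\pi(dx)P(x,dy).
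\]
We always have $\rho(P)\le\inf_\psi\cE(\psi)/\Var_\pi(\psi)$, with equality if $P$ is positive semidefinite. Taking $\psi=\mathbf 1_S$ gives
\begin{equation}\label{IneqCheeger}
\rho(P)\le\frac{\int_SP(x,S^c)\,\pi(dx)}{\pi(S)\pi(S^c)}=\Phi(P,S)+\Phi(P,S^c).
\end{equation}

\subsection{First-Order Chains and the Cauchy Walk}

\begin{defn}[First-Order Chain]\label{DefRule}
A \textit{first-order rule} is a Markov kernel $Q$ from $\R^d\times\R\times\R^d$ to $\R^d$. For a positive, almost everywhere differentiable density $f$, put
\[
Q_f(x,\cdot)=Q\big(x,\log f(x),\nabla\log f(x);\,\cdot\big).
\]
For $M\ge1$, a \textit{$(Q,M)$-chain for $f$} is an $f$-reversible kernel $P$ such that, for almost every $x$,
\[
P(x,D)\le M\,Q_f(x,D)\qquad\text{for all Borel sets } D\not\ni x.
\]
The rule is \textit{equivariant} if $Q(gx,\ell,Rv;gD)=Q(x,\ell,v;D)$ for every rigid motion $gx=Rx+b$. Finally,
\[
\rho^*(f)=\sup_Q\ \inf_g\ \sup\{\rho(P):P\text{ is a $(Q,1)$-chain for }f^g\}.
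\]
\end{defn}

Every reversible accept--reject chain with proposal $Q_f$ is a $(Q,1)$-chain, whatever information its acceptance step uses. A multiple-try chain with $M$ candidates, each distributed as $Q_f(x,\cdot)$, is a $(Q,M)$-chain. Isotropic random walks and Langevin proposals are equivariant, also when the step size is random or depends on $f(x)$ and $|\nabla f(x)|$. The infimum over $g$ is needed because a rule that knows $f$ completely can propose from $f$ itself.

\begin{defn}[Cauchy Walk]
Let $Z=\xi\Theta$, where $\xi$ is a standard real Cauchy variable and $\Theta$ is an independent uniform unit vector in $\R^d$. The \textit{Cauchy walk} $K_f$ proposes $x+Z$ and accepts with probability $\min(1,f(x+Z)/f(x))$. We write $q$ for the density of $Z$.
\end{defn}

This is a $(Q,1)$-chain for an equivariant rule. It is positive semidefinite, by a standard argument \cite{Bax05}. Indeed, $q$ has the positive Fourier transform $z\mapsto\E e^{-|\langle z,\Theta\rangle|}$, so for $\psi\in L_2(f)$ the accepted moves contribute
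\[
\int_0^\infty\big\langle\psi\mathbf 1_{f>t},\,q*(\psi\mathbf 1_{f>t})\big\rangle_{L_2(dx)}\,dt\ \ge0
\]
to $\langle\psi,K_f\psi\rangle_{L_2(f)}$, and the contribution of rejections is also nonnegative.

\section{Generic Bounds for Spherical Modes}\label{SecGeneric}

Throughout this section the target $\pi$ has density
\[
f(x)=\sum_{l=1}^kw_l\varphi_l(x),\qquad\varphi_l(x)=\varphi(x-\mu_l),
\]
where $k\ge2$, $\sum_lw_l=1$ and $w=\min_lw_l>0$. Note that $k\le1/w$.

\begin{assumptions}\label{Assump}
We assume the following.
\begin{enumerate}
\item \textbf{Spherical Modes:} The probability density $\varphi$ has the form $\varphi(x)=h(|x|^2)$. Here $h:[0,\infty)\to(0,\infty)$ is continuous and log-convex, and is $C^1$ with $h'<0$ on $(0,\infty)$.
\item \textbf{Separation:} We have
\[
\Delta\equiv\frac12\ \max_{\emptyset\ne A\subsetneq\{1,\dots,k\}}\ \min_{i\in A,\,j\notin A}|\mu_i-\mu_j|\ \ge1.
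\]
\end{enumerate}
\end{assumptions}

Part \textbf{(1)} covers Gaussian and Student densities, and densities proportional to $e^{-|x|^p}$ with $0<p\le2$. The number $2\Delta$ is the longest edge length in a minimum spanning tree of the centers. In particular, joining centers at distance at most $2\Delta$ gives a connected graph. We fix a maximizing set $A$ in Part \textbf{(2)} and define
\[
S=\{x:\min_{i\in A}|x-\mu_i|\le\min_{j\notin A}|x-\mu_j|\}.
\]

We have the layer-cake formula $h(u)=\int_u^\infty|h'(t)|\,dt$. It shows that $\varphi$ is a mixture of uniform distributions on the balls $B(0,\sqrt t)$, with mixing probability measure $\nu(dt)=\omega_dt^{d/2}|h'(t)|\,dt$. Set
\begin{equation}\label{EqG}
G_\Delta(t)=\max_{0\le\tau\le1}\tau(t-\tau\Delta^2)=\begin{cases}t^2/(4\Delta^2),&t\le2\Delta^2,\\t-\Delta^2,&t\ge2\Delta^2.\end{cases}
\end{equation}
This function is increasing and satisfies $0\le G_\Delta(t)\le t$. Both of our bounds are stated in terms of
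\begin{equation}\label{EqPsi}
\Psi=\int\Big(\frac{G_\Delta(t)}{t}\Big)^{d/2}\nu(dt)=\omega_d\int_0^\infty G_\Delta(t)^{d/2}\,|h'(t)|\,dt\ \in(0,1].
\end{equation}
The two results of this section are as follows.
\begin{enumerate}
\item Theorem \ref{ThmUpper} shows that no first-order rule can guarantee a conductance for $S$ much larger than $\Psi^{1-k/d}$.
\item Theorem \ref{ThmLower} shows that the gap of the Cauchy walk is not much smaller than $\Psi$ times its gap on a single mode.
\end{enumerate}

\subsection{An Upper Bound for Every First-Order Rule}

\begin{theorem}[Upper Bound on Conductance]\label{ThmUpper}
Let Assumptions \ref{Assump} hold. For every first-order rule $Q$ there is a rigid motion $g$ such that, for all $M\ge1$, every $(Q,M)$-chain $P$ for $f^g$ satisfies
\begin{equation}\label{IneqUpper}
\rho(P)\le\Phi(P,gS)+\Phi(P,gS^c)\le32\,M\,w^{-3}\,d^k\,\Psi^{1-k/d}.
\end{equation}
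If $Q$ is equivariant, this holds for every $g$.
\end{theorem}

The main difficulty is that the gradient of a mixture depends on all of its components, so it does carry information about the distant centers. We control this through the line that the gradient spans.

The right side of \eqref{IneqUpper} exceeds $2$ if $d\le k$ or $k\Psi>\frac12$, so we assume
\[
N\equiv d-k\ge1,\qquad k\Psi\le\tfrac12.
\]
After a translation, all centers lie in a linear subspace $V$ of dimension $k-1$. Write $x=x_V+x_\perp$ for the decomposition along $V$ and $V^\perp$. Put $u_l(x)=|x-\mu_l|^2$, and define $u(x)$ by $h(u(x))=f(x)$. Since $h$ is decreasing,
\begin{equation}\label{IneqNearest}
\min_lu_l(x)\le u(x).
\end{equation}
For $x\notin V$, let
\[
p_l(x)=\frac{w_l|h'(u_l(x))|}{\sum_iw_i|h'(u_i(x))|},\qquad m(x)=\sum_lp_l(x)\mu_l\in V.
\]
Then $\nabla\log f(x)$ is a negative multiple of $x-m(x)$. Since $h$ is convex, $h(u)\ge h(u_l)+h'(u_l)(u-u_l)$. Averaging this with the weights $w_l$ and using $h(u)=\sum_lw_lh(u_l)$ gives
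\begin{equation}\label{IneqMean}
\sum_lp_l(x)\,u_l(x)\le u(x).
\end{equation}
We set aside the points where the centers across the cut have a noticeable effect on the gradient:
\[
E=\Big\{x\in S\setminus V:\sum_{j\notin A}p_j(x)>\frac1d\Big\}\cup\Big\{x\in S^c\setminus V:\sum_{i\in A}p_i(x)>\frac1d\Big\}.
\]

\begin{lemma}[Exceptional Set]\label{LemExc}
We have $\pi(E)\le dk\Psi/w$ and $\pi(S)\pi(S^c)\ge w/4$.
\end{lemma}

\begin{proof}
If $x_1\ge\Delta$ and $|x|^2\le t$, then $|x-\Delta e_1|^2\le t-\Delta^2\le G_\Delta(t)$. By the layer-cake formula, $\varphi(\{x_1\ge\Delta\})\le\Psi$. For $j\notin A$, the set $S$ is covered by at most $k$ half-spaces at distance at least $\Delta$ from $\mu_j$. Hence $\varphi_j(S)\le k\Psi$, and likewise $\varphi_i(S^c)\le k\Psi$ for $i\in A$. So $\pi(S)$ and $\pi(S^c)$ are both at least $w/2$, which gives the second claim.

Let $x\in E\cap S$, and let $\mu_i$ with $i\in A$ be a nearest center to $x$. By log-convexity $|h'|/h$ is nonincreasing, so $h(u_j)/h(u_i)\ge|h'(u_j)|/|h'(u_i)|$ for all $j$. Therefore
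\[
\sum_{j\notin A}w_jh(u_j)\ \ge\ \frac{h(u_i)}{|h'(u_i)|}\sum_{j\notin A}w_j|h'(u_j)|\ \ge\ \frac wd\,h(u_i)\ \ge\ \frac wd\,f(x).
\]
Integrating gives $\pi(E\cap S)\le(d/w)k\Psi\sum_{j\notin A}w_j$. Adding the corresponding bound for $E\cap S^c$ proves the first claim.
\end{proof}

Let $U(x)$ be the set of points $y$ such that $f(y)\ge f(x)$ and exactly one of $x,y$ lies in $S$. Put $\Delta_0=\Delta\sqrt{1-1/d}$ and $G_0=G_{\Delta_0}$. Replacing $\tau$ by $\tau(1-1/d)$ in \eqref{EqG} shows that
\begin{equation}\label{IneqG0}
G_0\le(1-1/d)^{-1}G_\Delta.
\end{equation}
The next lemma says that, seen from $m(x)$, the set $U(x)$ lies in a narrow cone around $V$.

\begin{lemma}[Cone Containing the Uphill Crossings]\label{LemCone}
Let $x\notin V\cup E$, $m=m(x)$ and $y\in U(x)$. Define $\zeta(y)=|y_\perp|/|y-m|$ for $y\neq m$, and $\zeta(m)=1$. Then
\[
\zeta(y)^2\,|x-m|^2\le G_0(u(x)).
\]
\end{lemma}

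\begin{proof}
We treat $x\in S$; the other case is the same. Write $u=u(x)$ and $p_l=p_l(x)$, and let $\mu_j$ with $j\notin A$ be a nearest center to $y$. Set
\[
a=|y_V-\mu_j|,\qquad b=|y_\perp|,\qquad v=\sum_lp_l|\mu_l-m|^2,\qquad L=\sum_lp_l|y_V-\mu_l|^2.
\]
We have $a^2+b^2\le u(y)\le u$ by \eqref{IneqNearest}, and $L\ge a^2$ by the choice of $j$. The identity $\sum_lp_l|z-\mu_l|^2=|z-m|^2+v$, together with \eqref{IneqMean}, gives
\[
0<|x-m|^2\le u-v,\qquad|y_V-m|^2=L-v.
\]
The function $s\mapsto s/(s+L-v)$ is nondecreasing, so
\[
\zeta(y)^2\le\frac{u-a^2}{(u-a^2)+(L-v)}=\frac{u-a^2}{(u-v)+(L-a^2)}.
\]
The denominator is positive. The bound also holds for $y=m$, since then $L=v$ and the right side is $1$. As $L\ge a^2$ and $v\ge0$, we obtain
\begin{equation}\label{IneqCone}
\zeta(y)^2|x-m|^2\le(u-a^2)\,\frac{u-v}{(u-v)+(L-a^2)}\le\frac{u\,(u-a^2)}{u+L-a^2}.
\end{equation}

If $a\ge\Delta_0$, the right side is at most $u-a^2\le u-\Delta_0^2\le G_0(u)$, as required.

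Suppose $a<\Delta_0$. For $i\in A$ we have $|y_V-\mu_i|\ge2\Delta-a$. Since $x\notin E$,
\[
L\ge(1-1/d)(2\Delta-a)^2\ge(2\Delta_0-a)^2.
\]
The last denominator in \eqref{IneqCone} is therefore at least $J\equiv u+4\Delta_0(\Delta_0-a)$. Now
\begin{align*}
uJ-4\Delta_0^2(u-a^2)&=(u-2a\Delta_0)^2,\\
(u-\Delta_0^2)J-u(u-a^2)&=(\Delta_0-a)\big(u(3\Delta_0-a)-4\Delta_0^3\big).
\end{align*}
The first identity gives $u(u-a^2)/J\le u^2/(4\Delta_0^2)$. When $u\ge2\Delta_0^2$, the second gives $u(u-a^2)/J\le u-\Delta_0^2$. These are the two cases in the formula for $G_0(u)$.
\end{proof}

\begin{lemma}[Proposals Symmetric About the Gradient]\label{LemSym}
Let $x\notin V\cup E$. Let $\lambda$ be a probability measure on $\R^d$ that is invariant under every $R\in O(d)$ fixing $\nabla\log f(x)$. Then
\[
\lambda(U(x)-x)\le\beta(x)\equiv2\,d^{(k-2)/2}\Big(\frac{G_0(u(x))}{|x_\perp|^2}\Big)^{N/2}.
\]
\end{lemma}

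\begin{proof}
Put $\delta=\sqrt{G_0(u(x))}/|x_\perp|$. We may assume $\delta<1$. Every $y$ on the line through $m=m(x)$ and $x$ has $\zeta(y)|x-m|\ge|x_\perp|$, so by Lemma \ref{LemCone} this line misses $U(x)$.

Let $\mathbf n=(x-m)/|x-m|$. For $y$ off the line, let $\theta$ be the normalized projection of $y-m$ onto $\mathbf n^\perp$. Let $\theta'$ be the projection of $\theta$ onto $(V+\R\mathbf n)^\perp$, an $N$-dimensional subspace of $\mathbf n^\perp$.

We compute in two ways the factor by which the projection $z\mapsto z_\perp$ contracts areas in the plane spanned by $\mathbf n$ and $\theta$. We have $\mathbf n_\perp=x_\perp/|x-m|$, and $\theta_\perp$ is the sum of $\theta'$ and a multiple of $x_\perp$. So the factor equals $|x_\perp||\theta'|/|x-m|$. Using instead an orthonormal basis of the plane that contains $(y-m)/|y-m|$, we see that the factor is at most $\zeta(y)$. By Lemma \ref{LemCone}, $y\in U(x)$ thus forces $|\theta'|\le\delta$.

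If $y-x\sim\lambda$, then conditionally on $y$ being off the line, $\theta$ is uniform on the unit sphere of $\mathbf n^\perp$. The result now follows from Part \textbf{(1)} of Lemma \ref{LemSphere}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUpper}]
\textbf{Part 1: Reduction to uphill moves.} For a rigid motion $g$, let
\[
H(g)=\int f(x)\,Q_{f^g}\big(gx,\,gU(x)\big)\,dx.
\]
Let $P$ be a $(Q,M)$-chain for $f^g$. Split the stationary flow from $gS$ to $gS^c$ into the moves that decrease $f^g$ and those that do not. By reversibility, the flow of the former equals the flow of the moves from $gS^c$ to $gS$ that increase $f^g$. Since $x\notin U(x)$, the total flow is at most $M\,H(g)$. By \eqref{IneqCheeger} and Lemma \ref{LemExc}, it is enough to find $g$ with
\begin{equation}\label{IneqGoal}
H(g)\le8\,w^{-2}d^k\Psi^{1-k/d}.
\end{equation}
If $Q$ is equivariant then $H$ is constant, so the last assertion of the theorem will follow as well.

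\textbf{Part 2: Averaging over rigid motions.} This step is a version of the Hunt--Stein invariance argument (see \cite{LR05}). Let $gx=Rx+b$, where $R$ is Haar distributed on $O(d)$ and $b\sim\mathcal N(0,T^2\Id)$ is independent of $R$. Fix $x\notin V\cup E$, and write $\ell=\log f(x)$ and $v=\nabla\log f(x)$. Then
\[
Q_{f^g}(gx,gU(x))=Q\big(gx,\ell,Rv;\ gx+R(U(x)-x)\big).
\]
Given $R$, the law of $gx$ is within $\min(1,|x|/T)$ of $\mathcal N(0,T^2\Id)$ in total variation. At this cost we may replace $gx$ by a random point $z$ that is independent of $R$. For fixed $z$, consider the probability measure
\[
\lambda_z(D)=\int_{O(d)}Q(z,\ell,Rv;\,z+RD)\,dR.
\]
If $R'v=v$, the substitution $R\mapsto RR'$ shows that $\lambda_z(R'D)=\lambda_z(D)$. So Lemma \ref{LemSym} applies to $\lambda_z$. Since $\pi(V)=0$, we conclude that
\[
\E H(g)\le\int f(x)\min(1,|x|/T)\,dx+\pi(E)+\int f(x)\beta(x)\,dx.
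\]
The first term tends to $0$ as $T\to\infty$.

\textbf{Part 3: Integration.} By \eqref{IneqNearest}, $\{u\le t\}\subset\bigcup_lB(\mu_l,\sqrt t)$. Using the layer-cake formula, the monotonicity of $G_0$ and Part \textbf{(2)} of Lemma \ref{LemSphere},
\begin{align*}
\int f\beta\,dx&\le2d^{(k-2)/2}\int_0^\infty|h'(t)|\,G_0(t)^{N/2}\int_{\{u\le t\}}|x_\perp|^{-N}dx\,dt\\
&\le2\sqrt\pi\,k\,d^{k-1/2}\int\Big(\frac{G_0(t)}t\Big)^{N/2}\nu(dt)\ \le\ 6k\,d^k\,\Psi^{N/d}.
\end{align*}
The last step uses \eqref{IneqG0}, the bound $(1-1/d)^{-N/2}\le\sqrt e$, and Jensen's inequality. With Lemma \ref{LemExc} and $k\le1/w$, this gives $\limsup_{T\to\infty}\E H(g)\le7w^{-2}d^k\Psi^{1-k/d}$. Hence some $g$ satisfies \eqref{IneqGoal}.
\end{proof}

\begin{remark}[Hitting Times]
If $P$ is started from the restriction of $f^g$ to $gS$, a union bound shows that it leaves $gS$ within $n$ steps with probability at most $n\,\Phi(P,gS)$. So \eqref{IneqUpper} also gives a lower bound on the hitting time of $gS^c$ from this start.
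\end{remark}

\begin{remark}[Higher Derivatives]
The exact Hessian of the log-density of \eqref{EqProto} reveals the axis $\R e_1$ at every point, so our argument cannot be extended to second-order rules for this target. The situation is different for the target $\tilde f\propto\max_l\varphi_l$, which is within a factor $k$ of the equally weighted mixture. At almost every $x$, the value and gradient of $\log\tilde f$ determine the nearest center, and hence determine $\tilde f$ near $x$. A rule that uses any number of derivatives at $x$ therefore agrees with a first-order rule on all the targets $\tilde f^g$. The proof above applies to $\tilde f$ with $w=1/k$: take $u=\min_lu_l$, let $p(x)$ be the point mass at a nearest center on the same side of the cut as $x$, take $E=\emptyset$, and use $h(u)/k\le\tilde f\le h(u)$. So \eqref{IneqUpper} holds for $\tilde f$ and rules of every order.
\end{remark}

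\subsection{A Lower Bound for the Cauchy Walk}

\begin{theorem}[Lower Bound on the Spectral Gap]\label{ThmLower}
Let Assumptions \ref{Assump} hold. Then
\[
\rho(K_f)\ge\frac{c\,w^3}{d^{5/2}\Delta}\ \rho(K_\varphi)\,\Psi.
\]
\end{theorem}

The two theorems match because the function $G_\Delta$ arises in a second way. The parameter $\tau$ in \eqref{EqG} measures how precisely a random walk aims at the other center.

\begin{lemma}[Flow Between Two Modes]\label{LemFlow}
If $|z_0|\le2\Delta$, then
\[
\E\int\min\big(\varphi(x),\varphi(x+Z-z_0)\big)\,dx\ \ge\ \frac{c\,\Psi}{d^{5/2}\Delta}.
\]
\end{lemma}

\begin{proof}
By the layer-cake formula, the left side equals
\[
\int_0^\infty|h'(t)|\ \E\operatorname{vol}\big(B(0,\sqrt t)\cap B(z_0-Z,\sqrt t)\big)\,dt.
\]
Fix $t>0$. Let $\tau=\min(1,t/(2\Delta^2))$, which is the maximizer in \eqref{EqG}, and let $r=\sqrt\tau\Delta$, so that $r^2\le t/2$. When $|Z-z_0|\le2r$, the intersection contains two cones with disjoint interiors, each with base radius $\sqrt{t-r^2}$ and height $\sqrt t-r\ge\frac14\sqrt{t-r^2}$. Since $\omega_{d-1}\ge\omega_d/2$, its volume is at least $\omega_d(t-r^2)^{d/2}/(4d)$. By Lemma \ref{LemCauchy}, this event has probability at least $c\,\tau^{d/2}/(d^{3/2}\Delta)$. As $\tau(t-r^2)=G_\Delta(t)$, the result follows from \eqref{EqPsi}.
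\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
We use a standard decomposition over the components, as in \cite{GLR18,Qin26}. Let $\gamma=\rho(K_\varphi)\le1$, which we may assume is positive. Let $\psi\in L_2(\pi)$, and let $\bar\psi_l$ and $\Var_l$ be its mean and variance under $\varphi_l$. The Dirichlet form of $K_f$ is
\[
\cE(\psi)=\frac12\iint(\psi(x)-\psi(y))^2\min(f(x),f(y))\,q(y-x)\,dx\,dy.
\]
Since $\min(f(x),f(y))\ge\sum_lw_l\min(\varphi_l(x),\varphi_l(y))$, we have
\begin{equation}\label{IneqWithin}
\sum_lw_l\Var_l\le\cE(\psi)/\gamma.
\end{equation}

Suppose $i\ne j$ and $|\mu_i-\mu_j|\le2\Delta$. Consider the measure $\chi(dx,dy)=\min(\varphi_i(x),\varphi_j(y))\,q(y-x)\,dx\,dy$. Its marginals are bounded by $\varphi_i$ and $\varphi_j$. By Lemma \ref{LemFlow}, its mass is at least $\kappa_0=c\Psi/(d^{5/2}\Delta)$. Also $w\min(\varphi_i(x),\varphi_j(y))\le\min(f(x),f(y))$. Therefore
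\[
\kappa_0(\bar\psi_i-\bar\psi_j)^2\le3\Big(\Var_i+\Var_j+\int(\psi(x)-\psi(y))^2d\chi\Big)\le\frac{9\,\cE(\psi)}{w\gamma}.
\]
Any two centers are joined by a path of at most $k-1$ such pairs. Combining this with \eqref{IneqWithin},
\[
\Var_\pi(\psi)=\sum_lw_l\Var_l+\frac12\sum_{i,j}w_iw_j(\bar\psi_i-\bar\psi_j)^2\le\frac{5k^2}{w\gamma\kappa_0}\,\cE(\psi).
\]
Since $K_f$ is positive semidefinite and $k\le1/w$, the theorem follows.
\end{proof}

\section{Application to Mixtures of Gaussians}\label{SecGauss}

We now let $\varphi$ be the standard Gaussian density, so that Part \textbf{(1)} of Assumptions \ref{Assump} holds. We state the results first and prove them afterwards. Recall $I=I(d,\Delta)$ from \eqref{EqI}.

\begin{theorem}\label{ThmGauss}
Let $f$ be a mixture of $k\ge2$ Gaussians with identity covariance on $\R^d$, $d\ge2$, with smallest weight $w>0$ and separation $\Delta\ge1$.
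\begin{enumerate}
\item For every first-order rule $Q$ there is a rigid motion $g$ such that every $(Q,M)$-chain $P$ for $f^g$ satisfies
\[
\rho(P)\le\Phi(P,gS)+\Phi(P,gS^c)\le32\,M\,w^{-3}(2d+2\Delta^2)^{k+1}e^{-I}.
\]
If $Q$ is equivariant, this holds for every $g$.
\item The Cauchy walk satisfies $\rho(K_f)\ge c\,w^3d^{-4}\Delta^{-1}e^{-I}$.
\end{enumerate}
In particular, \eqref{EqMain} holds.
\end{theorem}

Thus $-\log\rho^*(f)\sim I$ along any sequence of such mixtures for which $k\log(d+\Delta^2)+\log(1/w)=o(I)$. For the prototypical example we obtain the following.

\begin{theorem}\label{ThmProto}
Let $\pi_\sigma$ be the mixture \eqref{EqProto} in dimension $d=d(\sigma)\ge2$, where $\sigma^2d\to a\in[0,\infty)$ as $\sigma\to0$. Let $K_\sigma$ be the Metropolis chain with increments $\sigma Z$, and let $S=\{x_1\le0\}$. Then $-\sigma^2\log\rho^*(\pi_\sigma)$, $-\sigma^2\log\rho(K_\sigma)$ and $-\sigma^2\log\Phi(K_\sigma,S)$ all converge to the number $c^*(a)$ in \eqref{EqExponent}.
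\end{theorem}

For $a>0$, the optimal chain therefore exhibits metastable mixing in the sense of \cite{MPSa}. Our last result shows that the Gaussian steps used there cannot always replace the Cauchy steps, even with the best tuning.

\begin{prop}\label{PropGaussSteps}
Fix $\kappa>3/(4-e)\approx2.34$. There is $\eta=\eta(\kappa)>0$ with the following property. Let $f=\frac12\mathcal N(-\Delta e_1,\Id)+\frac12\mathcal N(\Delta e_1,\Id)$ with $\Delta^2=\kappa d$. For every $s>0$, the Metropolis chain $P_s$ with increments $\mathcal N(0,s^2\Id)$ satisfies $\rho(P_s)\le6\,e^{-I-\eta d}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{ThmGauss}]
We first show that
\begin{equation}\label{IneqPsiGauss}
e^{-I}\le\Psi\le(1+\Delta^2)\,e^{-I}.
\end{equation}
Here $\Psi=b_d\int_0^\infty G_\Delta(t)^{d/2}e^{-t/2}dt$, where $b_d^{-1}=2^{d/2+1}\Gamma(\frac d2+1)=\int_0^\infty v^{d/2}e^{-v/2}dv$. For each $\tau\in(0,1]$ we have $G_\Delta(t)\ge\tau(t-\tau\Delta^2)_+$, and so $\Psi\ge\tau^{d/2}e^{-\tau\Delta^2/2}$. Optimizing over $\tau$ gives the lower bound.

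For the upper bound, the range $t\ge2\Delta^2$ contributes at most $e^{-\Delta^2/2}\le e^{-I}$. For $0<t\le2\Delta^2$, put $\tau=t/(2\Delta^2)$ and $v=t-\tau\Delta^2$. Then
\[
b_d\,G_\Delta(t)^{d/2}e^{-t/2}=\tau^{d/2}e^{-\tau\Delta^2/2}\cdot b_d\,v^{d/2}e^{-v/2}\le e^{-I}\,b_d\,(d/e)^{d/2}\le\tfrac12e^{-I},
\]
because $\Gamma(x+1)\ge(x/e)^x$. This proves \eqref{IneqPsiGauss}.

By \eqref{IneqPsiGauss} and \eqref{EqI}, $d\,\Psi^{-1/d}\le d\,e^{I/d}\le\sqrt e\,\max(d,\sqrt d\,\Delta)\le2d+2\Delta^2$. Part \textbf{(1)} now follows from Theorem \ref{ThmUpper}.

For Part \textbf{(2)} we need a bound on $\rho(K_\varphi)$. We use Theorem 1 of \cite{ALPW24}, specialized to the standard Gaussian target: the Metropolis chain with increments $\mathcal N(0,s^2\Id)$ has spectral gap at least $1.972\times10^{-4}\,s^2e^{-2ds^2}$. Take $s^2=1/d$. By Lemma \ref{LemDom}, $q$ is at least $c\,d^{-1/2}$ times the density of these increments. Comparing Dirichlet forms gives $\rho(K_\varphi)\ge c\,d^{-3/2}$. Now apply Theorem \ref{ThmLower} and \eqref{IneqPsiGauss}.

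Finally, $\rho(K_{f^g})$ does not depend on $g$, so \eqref{EqMain} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmProto}]
Rescaling space by $\sigma^{-1}$ maps first-order rules to first-order rules and preserves gaps and conductances. Apply Theorem \ref{ThmGauss} with $k=2$, $w=\frac12$ and $\Delta=\sigma^{-1}$, noting that $\Phi(K_\sigma,S)=\Phi(K_\sigma,S^c)$. We have $\sigma^2\log(d+\Delta^2)\to0$ and $\sigma^2I\to c^*(a)$, which gives all three limits.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropGaussSteps}]
Let $q_s$ be the increment density, $t=1+s^2/4$ and $S=\{x_1\le0\}$. Let $\varphi_1,\varphi_2$ be the two components, so that $f\le\varphi_1$ on $S$ and $f\le\varphi_2$ on $S^c$. Two Gaussian integrations give
\begin{equation}\label{IneqGaussFlow}
\begin{split}
\tfrac12\Phi(P_s,S)&\le\iint\sqrt{\varphi_1(x)\varphi_2(y)}\,q_s(y-x)\,dx\,dy\\
&=\int e^{-|z-2\Delta e_1|^2/8}q_s(z)\,dz=t^{-d/2}e^{-\Delta^2/(2t)}.
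\end{split}
\end{equation}
Long steps also make the chain stick near the centers, as in \cite{ALPW24}. The probability of accepting a move from $x$ is at most $(f*q_s)(x)/f(x)\le(1+s^2)^{-d/2}\varphi(0)/f(x)$. On a small enough ball around a center, this is at most $3(4t-3)^{-d/2}$. Applying \eqref{IneqCheeger} to $S$ and to this ball,
\[
\rho(P_s)\le6\exp\Big(-\frac d2\max\Big\{\log t+\frac\kappa t,\ \log(4t-3)\Big\}\Big).
\]
The first function in the maximum has its unique minimum $1+\log\kappa=2I/d$ at $t=\kappa$. At that point the second function is strictly larger, because $4\kappa-3>e\kappa$. The maximum is continuous on $[1,\infty)$ and tends to infinity, so its infimum strictly exceeds $1+\log\kappa$. This proves the claim.
\end{proof}

\begin{remark}\label{RemCorrection}
Theorem 1 of \cite{MPSa} (we refer to the arXiv version) concerns the case $d=1$, $s=1$, $\Delta=\sigma^{-1}$, and states that $-2\sigma^2\log\Phi(P_1,S)\to1$. Its proof uses the inequality $(1+x)^2+(y-x)^2\ge1$ for $x<0<y$, which fails near $(-\frac12,0)$. The correct limit is $\frac45$. Indeed, \eqref{IneqGaussFlow} also holds for $d=1$ and gives $\Phi(P_1,S)\le2e^{-2\Delta^2/5}$. For large $\Delta$, the moves with $-x,y\in[\Delta/5,\Delta/5+1/\Delta]$ alone give
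\[
\Phi(P_1,S)\ge c\,\Delta^{-2}\varphi(4\Delta/5)\,\varphi(2\Delta/5+2/\Delta)\ge c\,\Delta^{-2}e^{-2\Delta^2/5}.
\]
None of our proofs relies on the results of \cite{MPSa}.
\end{remark}

\appendix

\section{Technical Bounds from the Proofs of Theorems \ref{ThmUpper}, \ref{ThmLower} and \ref{ThmGauss}}\label{SecApp}

\begin{lemma}\label{LemSphere}
Let $d>k\ge2$ and $N=d-k$.
\begin{enumerate}
\item Let $\theta$ be uniform on the unit sphere of $\R^{d-1}$, and let $\theta'$ be its projection onto an $N$-dimensional subspace. For $0<\delta<1$, we have $\P[|\theta'|\le\delta]\le2d^{(k-2)/2}\delta^N$.
\item If $x_\perp$ is the projection of $x\in\R^d$ onto an $(N+1)$-dimensional subspace, then
\[
\int_{B(0,\sqrt t)}|x_\perp|^{-N}dx\le\sqrt\pi\,d^{(k+1)/2}\,\omega_d\,t^{k/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the inequality $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ for $z>0$.

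For Part \textbf{(1)}, put $n=k-1$. Then $|\theta'|^2$ has the $\mathrm{Beta}(N/2,n/2)$ distribution, so
\[
\P[|\theta'|\le\delta]=\delta^N\,\frac{\Gamma(\frac{N+n}2)}{\Gamma(\frac N2)\Gamma(\frac n2)}\int_0^1s^{N/2-1}(1-\delta^2s)^{n/2-1}\,ds.
\]
If $n\le2$, replacing $\delta^2$ by $1$ in the integral gives the bound $\delta^N$. If $n\ge3$, the integral is at most $2/N$, and the coefficient of $\delta^N$ is at most
\[
\frac{\Gamma(\frac{N+n}2)}{\Gamma(\frac N2+1)\Gamma(\frac n2)}\le2d^{(n-2)/2}.
\]

For Part \textbf{(2)}, polar coordinates in $x_\perp$ cancel the factor $|x_\perp|^{-N}$ and leave the volume of a half-ball in $\R^k$. The integral therefore equals
\[
\frac{2\pi^{(N+1)/2}}{\Gamma(\frac{N+1}2)}\cdot\frac{\omega_kt^{k/2}}2=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{N+1}2)\,\Gamma(\frac k2+1)}\ \omega_d\,t^{k/2}.
\]
Finally, $\Gamma(\frac d2+1)\le d^{(k+1)/2}\Gamma(\frac{N+1}2)$ and $\Gamma(\frac k2+1)\ge1$.
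\end{proof}

\begin{lemma}\label{LemCauchy}
If $\Delta\ge1$, $|z_0|\le2\Delta$ and $0<r\le\Delta$, then
\[
\P[|Z-z_0|\le2r]\ge\frac{c}{d^{3/2}\Delta}\Big(\frac r\Delta\Big)^d.
\]
\end{lemma}

\begin{proof}
Fix a line through $0$ that contains $z_0$, and put $s=(1-1/d)\,r/\Delta$. The unit vectors within distance $s$ of this line form two caps, each of area at least $\omega_{d-1}s^{d-1}$. The sphere has area $d\omega_d\le2d\omega_{d-1}$. So $\Theta$ lies in these caps with probability at least $s^{d-1}/d\ge(r/\Delta)^{d-1}/(ed)$.

On this event, the line $\R\Theta$ passes within $2r(1-1/d)$ of $z_0$. It therefore meets $B(z_0,2r)$ in a chord of length at least $4r/\sqrt d$. This chord lies in $B(0,4\Delta)$, and the density of $\xi$ is at least $1/(17\pi\Delta^2)$ on $[-4\Delta,4\Delta]$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{LemDom}
The density of $\mathcal N(0,\Id/d)$ is at most $\pi\sqrt d\,q$.
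\end{lemma}

\begin{proof}
Both laws are rotation invariant, so it is enough to compare the densities of their norms. The density of $|Z|$ is $2/(\pi(1+t^2))$. Let $\chi_n$ be the density of the norm of a standard Gaussian vector in $\R^n$. Then $t^2\chi_d(t)=d\,\chi_{d+2}(t)$. Moreover, with $x=(n-1)/2$, Stirling's lower bound gives
\[
\max\chi_n=\frac{\sqrt2\,(x/e)^x}{\Gamma(x+\frac12)}\le\sqrt{e/\pi}<1.
\]
The norm of a $\mathcal N(0,\Id/d)$ vector has density $\sqrt d\,\chi_d(\sqrt d\,t)$, and
\[
(1+t^2)\sqrt d\,\chi_d(\sqrt d\,t)=\sqrt d\,\big(\chi_d+\chi_{d+2}\big)(\sqrt d\,t)\le2\sqrt d.\qedhere
\]
\end{proof}

\end{document}
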